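# On generic two-class randomized classification trees: identifiability from labels, depth cost of sparsity and $l_0$-based recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized classification trees are interpreted through their splits, and they are sparsified to make this easier. We ask whether the splits and their sparsity belong to the classifier or only to one representation of it. We answer this for maximal two-class trees of depth $D\ge2$ with logistic splits, opposite labels on sibling leaves and generic parameters, observed on any open set that crosses the decision boundary. First, every tree of depth $D'$ that predicts the same labels contains all but fewer than $D+2D'$ of the $2^D-1$ splitting hyperplanes. Second, a tree with the same predictions and at most $k$ features per split always exists, and we determine its least depth up to a constant factor. For dense trees with $p>k$ features this depth is $\Theta(2^Dp/k)$. Finally, no tree of any depth represents the classifier with fewer nonzero coefficients, and one with equally many has the same hierarchy and, up to sign, the same coefficient vectors. Hence, when the tree is the Bayes classifier, globally minimizing the $l_0$-penalized training error at any fixed depth $D'\ge D$ eventually recovers the features of every split.

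**Keywords:** Machine Learning, randomized classification trees, sparsity, identifiability, feature selection

## 1. Introduction

Much of the appeal of decision trees, from CART [1] to optimal classification trees [2], comes from the possibility of inspecting them. A user reads off which features enter each split and which split comes first.

In [3] trees with random logistic splits are trained by continuous optimization, and an input receives its most probable class. These multivariate randomized classification trees (MRCTs) are closely related to hierarchical mixtures of experts [6]. In [4] they are sparsified with $l_1$ and $l_\infty$ penalties. Amaldi, Consolo and Manno [5] target the $l_0$ "norm" through concave approximations and report sparser trees of comparable accuracy. This raises two questions. Could a sparser, possibly deeper, tree make the same predictions? And do the predictions determine the selected features and splits?

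For deterministic trees the answer to the second question is negative. In [7] it is shown that trees with identical predictions abound and lead to different measures of variable importance.

For smooth models, positive results are known when the real-valued output is given. In [8, 9, 10] tanh networks are identified from their input–output map, and in [11] from finitely many exact values. In [12, 13, 14] flat and hierarchical mixtures are identified from the conditional distribution of the response. Predicted labels carry less information. They do not change when the output is multiplied by a positive function, and this can remove the complex poles used in [9, 10].

As to the first question, sign-rank bounds such as [15] yield specially built classifiers that need very large trees with univariate splits. They do not apply to generic trees in fixed dimension, nor to splits with two or more features.

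We answer both questions for two-class MRCTs that are generic in the sense of Section 2.2. Let $T$ be such a tree, with depth $D$, $m=2^D-1$ splits and $s$ nonzero coefficients. Its labels need only be known on a small open set crossing the decision boundary.

- **The labels determine the splits** (Theorem 1). A tree of depth $D'$ with the same predictions misses fewer than $D+2D'$ of the splitting hyperplanes of $T$. No genericity is required of this second tree.
- **Sparsity can be bought with depth** (Theorem 2). The least depth of an equivalent tree with univariate splits lies between $s-m$ and $s$. Bounds that match up to a constant factor hold for every number of features per split. For a dense tree, omitting even one feature from each split requires depth $\Omega(2^D)$.
- **The $l_0$ "norm" singles out $T$** (Theorem 3). An equivalent tree of any depth with at most $s$ nonzero coefficients has the hierarchy and, up to sign, the coefficient vectors of $T$. At each fixed depth this is stable under small classification errors, which gives consistent feature selection at every node (Corollary 2).

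We know of no earlier result that identifies a soft tree from its predicted labels.

Section 2 fixes the model, and Section 3 develops the algebraic tools. Sections 4, 5 and 6 prove the three results in turn. Section 7 discusses their limitations.

## 2. Multivariate randomized classification trees

### 2.1. The model

We use the model of [3, 5] with two classes. Fix the number of features $p$ and a constant $\gamma>0$. An MRCT $T$ of depth $D$ is a maximal binary tree with a set $\tau_B$ of $m=2^D-1$ branch nodes. At node $t$, the input $\mathbf x\in\mathbb R^p$ goes left with probability $\sigma(z_t(\mathbf x))$, where

$$\sigma(z)=\frac1{1+e^{-z}},\qquad z_t(\mathbf x)=\gamma\Big(\frac1p\,\mathbf a_t^T\mathbf x-\mu_t\Big),\qquad \mathbf a_t\in[-1,1]^p,\quad \mu_t\in[-1,1].$$

We call $\sigma(z_t)$ the *gate* of $t$ and $\boldsymbol\alpha_t=\frac\gamma p\mathbf a_t$ its *slope*. The node is *active* if $\mathbf a_t\ne\mathbf 0$, and then $\{z_t=0\}$ is its *splitting hyperplane*. A tree can be padded to a larger depth with inactive nodes. We write $s_t=\|\mathbf a_t\|_0$ and $s=\|\mathbf a\|_0=\sum_ts_t$.

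Each leaf has a value in $[-1,1]$, the difference between its two class probabilities. The *score* $g_T(\mathbf x)$ is the expected value of the leaf reached. The tree predicts class 1 if $g_T(\mathbf x)>0$, and class 2 otherwise.

For $S\subseteq\tau_B$, let $y(S)$ be the value of the leaf reached by turning left exactly at the nodes in $S$. With $u_t=e^{z_t}$, we have

$$g_T\prod_{t\in\tau_B}(1+u_t)=\Phi,\qquad\text{where}\quad \Phi=\sum_{S\subseteq\tau_B}y(S)\prod_{t\in S}u_t .\tag{1}$$

We call $\Phi$ the *numerator* of $T$.

### 2.2. Generic trees

**Definition.** An MRCT of depth $D\ge2$ is *generic* if:

- **(G1)** any two sibling leaves have the values $+1$ and $-1$;
- **(G2)** all nodes are active and, for each feature $j$, the nonzero coefficients $a_{jt}$, $t\in\tau_B$, are linearly independent over $\mathbb Q$;
- **(G3)** $g_T$ does not vanish identically on any hyperplane.

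Condition (G1) says that the class assignment is integral and no bottom split is redundant. It makes every node $t$ *pivotal*: $y(S\cup\{t\})=-y(S)$ for some $S$. Condition (G2) makes the slopes linearly independent over $\mathbb Q$.

**Proposition 1.** *Fix $D\ge2$, leaf values satisfying (G1), and a nonempty set of features for each split, with at least two features used overall. Then the tree is generic for almost all values of the permitted coefficients and of the intercepts.*

*Proof.* Almost surely the permitted coefficients are algebraically independent over $\mathbb Q$, which gives (G2). Suppose that $g_T$ vanishes on a hyperplane.

Assume first that its normal has two nonzero entries, say the first two. Let $\mathbf v,\mathbf v'$ be nonzero rational combinations of the $\mathbf a_t$ parallel to the normal. Then $v_1v_2'=v_2v_1'$ holds as a polynomial identity in the coefficients. By unique factorization $v_1'/v_1$ is rational, so $\mathbf v'$ is a rational multiple of $\mathbf v$.

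On the hyperplane, each monomial of $\Phi$ must cancel against another whose frequency differs from its own by a multiple of the normal. Thus a single vector in $\{0,\pm1\}^m$ pairs off all the vertices of $\{0,1\}^m$. Such a vector has just one nonzero entry, say at $t$. Since $u_t>0$, reversing the outcome at $t$ must always reverse the label. This is false for $D\ge2$.

Now let the hyperplane be $\{x_j=b\}$, and let $J\ne\tau_B$ be the set of nodes that use only feature $j$. By (G2), the gates outside $J$ are algebraically independent on the hyperplane. Hence the score vanishes there whatever values are substituted for them.

Take a lowest node $t\notin J$ and set the other gates outside $J$ to $1/2$. Setting the gate of $t$ to 1 and to 0 gives two equations $f_1(b,\boldsymbol\mu)=f_0(b,\boldsymbol\mu)=0$. They are inconsistent if $t$ is a bottom node. Otherwise choose a bottom node in each subtree of $t$. The Jacobian of $(f_1,f_0)$ with respect to their two intercepts is diagonal and invertible. So the solutions $(b,\boldsymbol\mu)$ form a manifold of codimension two, whose projection on $\boldsymbol\mu$ has measure zero. ∎

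From now on $T$ is generic, and $U\subset\mathbb R^p$ is a bounded, open, connected set on which $g_T$ takes both signs. The decision boundary is

$$\Sigma=U\cap\overline{\{g_T>0\}}\cap\overline{\{g_T<0\}}.$$

For any other MRCT $T'$, let $d(T,T')$ be the volume of the subset of $U$ on which the two predictions differ. We call $T'$ *equivalent* to $T$ if $d(T,T')=0$.

The depth of $T'$ is denoted by $D'$, its branch nodes by $r$, and $v_r=e^{z_r'}$. A *path* of $T'$ is the set of branch nodes from the root to a bottom node. There are $2^{D'-1}$ paths, each with $D'$ nodes.

## 3. Decision boundaries and exponential polynomials

Let $\mathcal E$ be the ring of finite sums $\sum_{\boldsymbol\lambda}c_{\boldsymbol\lambda}(\mathbf x)e^{\boldsymbol\lambda^T\mathbf x}$, with frequencies $\boldsymbol\lambda\in\mathbb R^p$ and complex polynomials $c_{\boldsymbol\lambda}$. Its units are the functions $ce^{\boldsymbol\lambda^T\mathbf x}$ with constant $c\ne0$.

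Each of our arguments involves finitely many frequencies. We can choose $\mathbb Q$-linearly independent vectors $\mathbf b_1,\dots,\mathbf b_n$ spanning $\mathbb R^p$, and an integer $q\ge1$, with two properties: all these frequencies are integer combinations of the $\mathbf b_l$, and $\boldsymbol\alpha_t=q\mathbf b_t$ for $t=1,\dots,m$.

The functions $x_j$ and $w_l=e^{\mathbf b_l^T\mathbf x}$ are algebraically independent. We may therefore work in the unique factorization domain

$$\mathcal A=\mathbb C[\mathbf x,w_1^{\pm1},\dots,w_n^{\pm1}],\qquad u_t=\beta_tw_t^q,\quad v_r=\beta_r'\mathbf w^{\boldsymbol\nu_r},\tag{2}$$

where $\beta_t,\beta_r'>0$ and $\boldsymbol\nu_r\in\mathbb Z^n$.

Newton polytopes are taken with respect to $\mathbf w$. The Newton polytope of a product is the Minkowski sum of those of the factors. That of $\Phi$ is the cube $[0,q]^m\times\{\mathbf 0\}$.

### 3.1. A division property

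The first lemma is in the spirit of Ritt's factorization theory [17]. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *Let $P$ be an irreducible multi-affine polynomial with at least three terms. Substitute for its variables the exponentials of real affine functions with $\mathbb Q$-linearly independent slopes. The result is irreducible in $\mathcal E$. In particular, $\Phi$ is irreducible in $\mathcal E$.*

*Proof.* Call the variables $u_1,u_2,\dots$, and write $P=u_1A+B$ with $A,B$ nonzero and free of $u_1$. The polynomials $A$ and $B$ are coprime and squarefree, and one of them is not a monomial.

Any factorization takes place in a ring of the form (2), adapted to the given slopes. The substitution $u_l=\beta_lw_l^q$ is an unramified covering of the complex torus. Hence $A$ and $B$ remain coprime and squarefree, and one of them is not a unit. Apply Eisenstein's criterion at one of its prime factors, either to $\beta_1Aw_1^q+B$ or to the reciprocal polynomial. This proves irreducibility.

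For the last claim, let node 1 be the root. Then $\Phi=u_1\Phi_LQ_R+\Phi_RQ_L$, where $\Phi_L,\Phi_R$ are the numerators of the two subtrees and $Q_L,Q_R$ are the products of $1+u_t$ over them. Since every node is pivotal, no $1+u_t$ divides $\Phi_L$ or $\Phi_R$. The subtrees have disjoint variables, so $\Phi_LQ_R$ and $\Phi_RQ_L$ are coprime. Thus $\Phi$ is an irreducible polynomial in the $u_t$. ∎

We use the following theorem of Ax [16]. If $f_1,\dots,f_n$ are complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ \ge\ n+\operatorname{rank}\operatorname{Jac}(f_1,\dots,f_n).$$

**Lemma 2.** *If $G\in\mathcal A$ vanishes on $\Sigma$, then $\Phi$ divides $G$ in $\mathcal A$.*

*Proof.* Since $U$ is connected and $g_T$ is analytic, $g_T$ takes both signs on some ball in $U$. An open family of parallel segments in that ball then meets $\Sigma$. Hence the semianalytic set $\Sigma$ has dimension $p-1$ and contains a germ of an analytic hypersurface, parametrized by $\mathbf x(\boldsymbol\eta)$. By (G3), this germ lies in no hyperplane.

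The series $f_l=\mathbf b_l^T(\mathbf x(\boldsymbol\eta)-\mathbf x(\mathbf 0))$ are therefore linearly independent over $\mathbb Q$, and their Jacobian has rank $p-1$. Let $I\subset\mathcal A$ be the prime ideal of the elements vanishing on the germ. Ax's theorem gives

$$\dim\mathcal A/I\ge n+p-1=\dim\mathcal A-1 .$$

So $I$ has height at most one. It contains the prime element $\Phi$, and hence $I=(\Phi)$. ∎

### 3.2. Limits of trees

Let $T_1,T_2,\dots$ be MRCTs of depth $D'$ with $d(T,T_i)\to0$. Their scores may tend to zero, so they have to be rescaled.

**Observation 1.** *If positive multiples of $g_{T_i}$ converge locally uniformly to $R$, then $g_TR\ge0$ on $U$. In particular, $R$ vanishes on $\Sigma$.*

Indeed, otherwise $T_i$ and $T$ would eventually disagree on a fixed ball.

**Lemma 3.** *Suppose that the parameters of $T_i$ converge to those of $T'$. Along a subsequence, positive multiples of $g_{T_i}$ converge locally uniformly to a function $R\not\equiv0$ of the form $R=\sum_\pi R_\pi$. Here $\pi$ ranges over the paths of $T'$, and $R_\pi$ is a polynomial in $\mathbf x$ and the gates of $T'$ on $\pi$.*

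*Proof.* For a parameter vector $\theta$, write $g_\theta=\Phi_\theta/Q_\theta$ as in (1). The numerator is a combination of $M=2^{2^{D'}-1}$ exponentials. In each variable $x_j$ it therefore solves a monic linear differential equation of order $M$, with coefficients depending continuously on $\theta$. Consequently

$$\Phi_\theta(\mathbf x)=\sum_{\kappa\in\{0,\dots,M-1\}^p}h_\kappa(\theta)E_\kappa(\theta,\mathbf x),\qquad h_\kappa(\theta)=\partial^\kappa\Phi_\theta(\mathbf 0).$$

The $E_\kappa$ are products of normalized fundamental solutions. They are jointly continuous and, for each $\theta$, linearly independent.

For large $i$ the score $g_{T_i}$ is not identically zero, so $\rho_i=\|h(\theta_i)\|>0$. Pass to a subsequence along which $h(\theta_i)/\rho_i$ tends to a unit vector $\chi$. Then $g_{T_i}/\rho_i$ converges to

$$R=\sum_\kappa\chi_\kappa E_\kappa(\theta',\cdot)/Q_{\theta'}\not\equiv0 .$$

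If $h(\theta')\ne0$, then $R$ is a multiple of $g_{T'}$ and we are done.

Otherwise $(\theta',\chi,0)$ lies in the closure of the semianalytic set $\{(\theta,\psi,\rho):h(\theta)=\rho\psi,\ \rho>0\}$. By the curve selection lemma [18], an analytic arc $(\theta(\tau),\psi(\tau),\rho(\tau))$ starts at this point and lies in the set for small $\tau>0$. Along the arc, $g_{\theta(\tau)}/\rho(\tau)\to R$. Thus $R$ is a constant multiple of $\partial_\tau^eg_{\theta(\tau)}|_{\tau=0}$, where $e$ is the order of vanishing of $\rho$. The chain rule and $\sigma'=\sigma(1-\sigma)$ give the required form. ∎

## 4. Identifiability of the splits

A node of $T$ is *missing* from $T'$ if its splitting hyperplane is not that of any active node of $T'$.

**Theorem 1.** *Let $T$ be generic of depth $D$, and let $T'$ be any equivalent MRCT of depth $D'$. Then at most $D+2D'-1$ nodes of $T$ are missing from $T'$. The same holds if $T'$ is a limit, in parameter space, of MRCTs $T_i$ of depth $D'$ with $d(T,T_i)\to0$.*

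The proof shows that each missing node off a fixed path doubles a set of monomials in an expansion of the score. The doubling adapts an argument on the number of terms in multiples of a polynomial (see [19]). Our expansions are infinite, so we count the subspaces that are needed to cover the set.

*Proof.* The first statement is the case of a constant sequence. Take $R$ from Lemma 3.

Let $\mathcal K=\mathbb C(\mathbf x)$. Let $\mathcal R_l$ be obtained from $\mathcal K[w_l^{\pm1},\dots,w_n^{\pm1}]$ by inverting those $1+v_r$ that involve only $w_l,\dots,w_n$. Laurent expansion at $w_l=0$ embeds $\mathcal R_l$ in $\mathcal R_{l+1}((w_l))$. Iterating, each element of $\mathcal R_1$ becomes a series in $\mathbf w$ with coefficients in $\mathcal K$ and support in $\mathbb Z^n$.

The gate of an active node $r$ expands as a geometric series in $v_r$ or in $v_r^{-1}$. So the support of $R_\pi$ lies in the span of $\{\boldsymbol\nu_r:r\in\pi\}$. Hence

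$$\text{the support of $R$ is covered by $2^{D'-1}$ subspaces of dimension at most $D'$.}\tag{3}$$

Clearing denominators and applying Observation 1 and Lemma 2 gives $R\in\Phi\mathcal R_1$. Number the nodes of $T$ so that $1,\dots,D$ form its rightmost path and $D+1,\dots,D+h$ are the missing nodes off that path. By (1),

$$\Phi\big|_{w_1=\dots=w_D=0}=\pm\prod_{t>D}(1+u_t).$$

Take the lowest nonzero coefficient of $R$ successively in $w_1,\dots,w_D$. The result is a nonzero element of $\prod_{t>D}(1+u_t)\,\mathcal R_{D+1}$.

Now let $D<l\le D+h$, and let $G$ be a nonzero element of $\prod_{t\ge l}(1+u_t)\,\mathcal R_l$. We claim that the expansion of $G$ in $w_l$ has at least two nonzero coefficients.

Choose $\zeta\in\mathbb C$ with $1+\beta_l\zeta^q=0$. Suppose that some $1+v_r$ vanishes identically at $w_l=\zeta$. Then $v_r=\beta_r'w_l^e$ with $e\ne0$, and $\beta_r'|\zeta|^e=1=\beta_l|\zeta|^q$. The splitting hyperplanes of $r$ and $l$ are then both $\{w_l(\mathbf x)=|\zeta|\}$. This is impossible, since $l$ is missing.

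So the substitution $w_l=\zeta$ is defined on $\mathcal R_l$. It sends $G$ to zero, but it does not send $w_l^eC$ to zero for any nonzero $C\in\mathcal R_{l+1}$. This proves the claim.

All the coefficients of $G$ lie in $\prod_{t>l}(1+u_t)\,\mathcal R_{l+1}$, because these factors do not involve $w_l$. We can thus apply the claim $h$ times and obtain $2^h$ nonzero iterated coefficients. Choosing a monomial in each gives a set $\Omega$ of $2^h$ points in the support of $R$. The set $\Omega$ splits into two halves on which one coordinate takes two different constant values, and each half splits recursively in the same way.

An affine subspace of dimension $e$ contains at most $2^e$ points of such a set. To see this, use induction on $h$. If the splitting coordinate is constant on the subspace, the subspace meets only one half. Otherwise its points in each half lie in an affine subspace of dimension $e-1$.

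By (3), $2^h\le2^{D'-1}2^{D'}$. At most $D+h\le D+2D'-1$ nodes are therefore missing. ∎

## 5. The depth cost of local sparsity

Call an MRCT *$k$-sparse* if each split uses at most $k$ features, where $k\ge1$. Let $D_k(T)$ be the least depth of a $k$-sparse MRCT equivalent to $T$.

### 5.1. Upper bound

No finite deterministic tree with univariate splits reproduces an oblique split. A randomized tree can do so, by the rejection device behind the two-coin algorithm (see [20]).

**Proposition 2.** *Let $B\subseteq\tau_B$. For each $t\in B$, write $z_t=z_{t,1}+\dots+z_{t,n_t}$ as a sum of admissible splits. There is an MRCT of depth $D+\sum_{t\in B}n_t$ that has the same predictions as $T$ on $\mathbb R^p$, and whose active splits are among the $z_{t,l}$ and the $z_t$ with $t\notin B$. If $B=\tau_B$, depth $\sum_tn_t$ suffices. Genericity is not needed.*

*Proof.* Devote one level to each $z_{t,l}$. If the $n_t$ outcomes for some $t\in B$ are not unanimous, give value 0 to all the leaves below. Otherwise continue as $T$ does, replacing the split at each $t\in B$ by the unanimous outcome.

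The probabilities of all-left and all-right for $t$ have ratio $\prod_le^{z_{t,l}}=e^{z_t}$. They are therefore $\sigma(z_t)H_t$ and $\sigma(-z_t)H_t$, where $H_t>0$ is their sum. The new score is $g_T\prod_{t\in B}H_t$, which has the sign of $g_T$. ∎

Leaves of value 0 can be made integral with one more level of fair splits.

Writing $z_t=(z_t/2+c)+(z_t/2-c)$ for a small $c\ne0$ replaces any $h$ splits by new ones at depth $D+2h$. Thus the linear dependence on $D'$ in Theorem 1 is necessary.

### 5.2. Lower bounds

To capture the dependence on the number of features we need a second constraint on $T'$. Its proof uses the standard elimination of ridge functions by differences (see [21]).

**Proposition 3.** *If $T'$ has depth $D'$ and is equivalent to the generic tree $T$, then there are at most $m+D'$ slopes of $T'$ whose rational span contains every slope of $T$.*

*Proof.* In (2), replace $w_l$ by $e^{\xi_l}$, with $\boldsymbol\xi$ ranging over $\mathbb R^n$. The two scores become analytic functions $\hat g$ and $\hat g'$ of $\boldsymbol\xi$. By Lemma 2, $\hat g'$ vanishes on $Z=\{\hat g=0\}$, and it is not identically zero. The set $Z$ is invariant under translation by $E=\{\xi_1=\dots=\xi_m=0\}$.

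A *restriction* of $\hat g'$ is obtained by replacing some gates by the constants 0 or 1. Among the nonzero restrictions that vanish on $Z$, let $R$ have the fewest remaining gates. Let $V\subseteq\mathbb R^n$ be the span of the vectors $\boldsymbol\nu_r$ of these gates. It suffices to show that $V^\perp\subseteq E$ and $\dim V\le m+D'$.

Suppose that $\boldsymbol\omega\in V^\perp$ has $\omega_t\ne0$ for some $t\le m$. Choose $\boldsymbol\xi$ so that the gate of $t$ equals $1/2$, while the other gates of $T$ are very close to outcomes at which $t$ is pivotal. Then $\hat g$ has opposite signs at $\boldsymbol\xi\pm\boldsymbol\omega$. Hence all lines of direction $\boldsymbol\omega$ passing near $\boldsymbol\xi$ meet $Z$. Since $R$ is constant on these lines, it vanishes on an open set, a contradiction. Thus $V^\perp\subseteq E$.

For $\boldsymbol\omega\in E\setminus V^\perp$, the limit of $R(\boldsymbol\xi+\tau\boldsymbol\omega)$ as $\tau\to\infty$ is a restriction with fewer gates that vanishes on $Z$. By minimality,

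$$\lim_{\tau\to\infty}R(\boldsymbol\xi+\tau\boldsymbol\omega)=0\qquad\text{for all }\boldsymbol\xi .\tag{4}$$

Suppose that $\dim V>m+D'$, that is, $\dim E-\dim V^\perp>D'$. For each path $\pi$ we can then choose $\boldsymbol\omega_\pi\in E\setminus V^\perp$ orthogonal to all $\boldsymbol\nu_r$ with $r\in\pi$. The operator $\Delta_\pi f=f(\cdot+\boldsymbol\omega_\pi)-f$ annihilates the contribution of $\pi$ to $R$. These operators commute, so $\big(\prod_\pi\Delta_\pi\big)R=0$.

Let $f$ be a finite linear combination of translates of $R$ with $\Delta_\pi f=0$. Then $f$ is periodic along $\boldsymbol\omega_\pi$ and tends to zero in that direction by (4), so $f=0$. Removing the operators one at a time gives $R=0$, a contradiction. ∎

**Theorem 2.** *Let $T$ be generic of depth $D$, with $m$ splits and $s$ nonzero coefficients. Let $s_{>k}$ be the sum of those $s_t$ that exceed $k$. Then*

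$$\max\Big\{D,\ \frac{s_{>k}}{4k}\Big\}\le D_k(T)\le D+\frac{2s_{>k}}{k}\qquad\text{and}\qquad s-m\le D_1(T)\le s .$$

*Proof.* For the first upper bound, apply Proposition 2 to the nodes with $s_t>k$, dividing the features of each into $\lceil s_t/k\rceil\le2s_t/k$ groups. For the second, take $B=\tau_B$ and $n_t=s_t$.

Let $T'$ be $k$-sparse and equivalent to $T$. Proposition 3 gives a rational vector space $W\subset\mathbb R^p$ of dimension at most $m+D'$, spanned by slopes of $T'$ and containing those of $T$. In particular $2^{D'}-1\ge m$, so $D'\ge D$.

Suppose that feature $j$ occurs in $m_j$ splits of $T$. By (G2), the $j$-th coordinates of the vectors of $W$ span a rational space of dimension at least $m_j$. Every basis of $W$ therefore has at least $\sum_jm_j=s$ nonzero entries in total. A basis of slopes of $T'$ gives $s\le k(m+D')$, which for $k=1$ is the second lower bound.

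Let $h$ nodes have $s_t>k$. They are all missing from $T'$, so $h\le D+2D'\le3D'$ by Theorem 1. Extend the other $m-h$ slopes of $T$ to a basis of $W$, using at most $h+D'$ slopes of $T'$. Counting nonzero entries gives $s\le(s-s_{>k})+k(h+D')$. Hence $s_{>k}\le4kD'$. ∎

For instance, a dense generic tree of depth 3 with 20 features has $133\le D_1(T)\le140$.

The exponential lower bound also survives a small error.

**Corollary 1.** *Let $T$ be generic, with more than $k$ features in every split, and let $D'\le(m-D)/2$. There is $\varepsilon>0$ such that $d(T,T')\ge\varepsilon$ for every $k$-sparse MRCT $T'$ of depth $D'$.*

*Proof.* Otherwise compactness gives a convergent sequence of such trees with $d(T,T_i)\to0$. Its limit is $k$-sparse, so all $m$ nodes are missing. This contradicts Theorem 1. ∎

By the triangle inequality for $d$, Corollary 1 also holds for every tree whose parameters are close enough to those of $T$. This includes trees with rational coefficients.

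## 6. Recovery via $l_0$ regularization

### 6.1. Uniqueness of the sparsest tree

Call $T'$ a *$\delta$-copy* of $T$ if there is a bijection $\phi$ from $\tau_B$ onto the active nodes of $T'$ such that:

1. $t$ is an ancestor of $t'$ if and only if $\phi(t)$ is an ancestor of $\phi(t')$;
2. $\phi(t)$ uses exactly the same features as $t$;
3. $\mathbf a'_{\phi(t)}$ is within distance $\delta$ of $\mathbf a_t$ or of $-\mathbf a_t$.

The sign corresponds to exchanging the children of a node.

**Theorem 3.** *Let $T$ be generic, with $s$ nonzero coefficients, and let $D'\ge D$. There are $\varepsilon,C>0$ such that every MRCT $T'$ of depth $D'$ with $\|\mathbf a'\|_0\le s$ and $d(T,T')\le\varepsilon$ is a $C\,d(T,T')$-copy of $T$. In particular, an equivalent MRCT of any depth has at least $s$ nonzero coefficients, and it is a $0$-copy of $T$ if it has exactly $s$.*

*Proof.* If the statement fails, choose a counterexample $T_i$ for $\varepsilon=1/i$ and $C=i$. We pass to subsequences freely, and assume that the parameters converge to those of a tree $T'$. Then $\|\mathbf a'\|_0\le s$.

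*Step 1: the active slopes of $T'$ are independent.* Clear the denominators of the function $R$ from Lemma 3. By Lemma 2 the result is a nonzero multiple of $\Phi$, so its Newton polytope contains a translate of the cube. This polytope lies in the span of the $\boldsymbol\nu_r$. Hence the slopes of $T'$ span those of $T$ over $\mathbb Q$.

For each feature $j$, the numbers $a'_{jr}$ thus span a rational space of dimension at least $m_j$, the number of splits of $T$ using $j$. Since $\|\mathbf a'\|_0\le\sum_jm_j$, exactly $m_j$ of them are nonzero, and these are linearly independent over $\mathbb Q$. So $\|\mathbf a'\|_0=s$, and the active slopes of $T'$ are independent over $\mathbb Q$. For large $i$, the trees $T_i$ and $T'$ have the same sparsity pattern. Let $A$ be their set of active nodes.

*Step 2: each split of $T$ is a sum of splits of $T'$.* Introduce a variable $\sigma_r$ for each $r\in A$. Define linear spaces of multi-affine polynomials from the leaves upward:

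- $\mathcal V=\mathbb R$ at a leaf;
- $\mathcal V=\mathcal V_{\rm left}+\mathcal V_{\rm right}$ at an inactive node;
- $\mathcal V=\sigma_r\mathcal V_{\rm left}+(1-\sigma_r)\mathcal V_{\rm right}$ at an active node $r$.

The score of $T_i$ is a polynomial $P_i$ in the space of the root, evaluated at the gates of $T_i$. Let $P_i/\|P_i\|\to P$, a nonzero polynomial in the same space. By Observation 1 and Lemma 2, $\Phi$ divides

$$\Psi=\sum_{\omega\in\{0,1\}^A}P(\omega)\prod_{r\in A}v_r^{\omega_r}.$$

Being prime, $\Phi$ divides one of the irreducible factors $\Psi_1$ of $\Psi$ in $\mathbb C[v_r:r\in A]$. The Newton polytope of $\Psi_1$ has dimension at least $m$, so $\Psi_1$ has at least three terms. By Lemma 1, $\Psi_1$ is a unit times $\Phi$.

Hence there is a frequency $\boldsymbol\lambda$ such that every $\boldsymbol\lambda+\sum_{t\in S}\boldsymbol\alpha_t$ is a 0–1 combination of the active slopes of $T'$. It follows that $\boldsymbol\alpha_t=\sum_{r\in B_t}\pm\boldsymbol\alpha_r'$ for disjoint nonempty blocks $B_t\subseteq A$. Since $s_t\le\sum_{r\in B_t}\|\mathbf a_r'\|_0$ and $\|\mathbf a'\|_0=s$, the blocks cover $A$. Thus $\Psi_1$ involves every variable, and $\Psi$ is a constant multiple of it.

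Exchange children in $T'$ and in the $T_i$ so that all the signs are positive. Then $\Psi=c\,\Phi$, where $c>0$ by Observation 1. Writing $u_t=\kappa_t\prod_{r\in B_t}v_r$ with $\kappa_t>0$, we obtain

$$P(\omega)=\begin{cases}c\,y(S)\prod_{t\in S}\kappa_t&\text{if $\omega$ is the indicator of }\bigcup_{t\in S}B_t,\\[2pt]0&\text{if $\omega$ is not constant on every block.}\end{cases}\tag{5}$$

*Step 3: the blocks are single nodes, arranged as in $T$.* Let $r$ belong to the block of the root, and let $r'\in B_t$ for another node $t$. We show that $\sigma_r$ and $\sigma_{r'}$ occur in a common monomial of $P$.

Take $\omega$ constant on blocks and describing outcomes at which $t$ is pivotal. By (5), flipping $r$ and flipping $r'$ multiply $|P|$ by factors $\kappa,\kappa'\ge0$. The mixed difference of $P$ in these two variables is

$$P(\omega)\,\big[1+\kappa'\pm\kappa(1-\kappa')\big].$$

The sign depends on the label produced by the subtree of the root not containing $t$, which we can choose freely. For at least one choice the difference is nonzero, as required.

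Consequently $P$ is not a sum of polynomials in two disjoint nonempty sets of variables. By the definition of $\mathcal V$, the tree $T'$ then has a unique topmost active node $r_0$. Moreover, the two polynomials obtained by setting $\sigma_{r_0}$ to 1 and to 0 lie in the spaces of its two children, so they share no variable.

By (5), both polynomials would depend on a node $r\ne r_0$ in each of the following cases:

- $r$ lies in a block with at least two elements;
- $\{r\}=B_t$ with $\kappa_t\ne1$;
- $\{r\}$ is the block of the root.

Hence all blocks are singletons, $r_0$ corresponds to the root, and $\kappa_t=1$ at all other nodes. The two polynomials are then multiples of the score polynomials of the two subtrees of $T$. Repeating the argument in these subtrees proves property 1. Property 2 follows because $T_i$ has the sparsity pattern of $T'$.

*Step 4: the error bound.* Identify $A$ with $\tau_B$, and write

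$$\Phi=\sum_Sc_Se^{\boldsymbol\alpha_S^T\mathbf x},\qquad \boldsymbol\alpha_S=\sum_{t\in S}\boldsymbol\alpha_t,\qquad c_S\neq0 .$$

A positive multiple $\Phi_i$ of the numerator of $T_i$ has the same form, with parameters $(c^{(i)},\boldsymbol\alpha^{(i)})\to(c,\boldsymbol\alpha)$ and $c_\emptyset^{(i)}=c_\emptyset$. Let $\rho_i$ be the distance between these two parameter vectors. Since $T_i$ is a counterexample, $\rho_i>0$ and $d(T,T_i)/\rho_i\to0$. Along a subsequence, locally uniformly,

$$\frac{\Phi_i-\Phi}{\rho_i}\ \longrightarrow\ G=\sum_S\big(\dot c_S+c_S\dot{\boldsymbol\alpha}_S^T\mathbf x\big)e^{\boldsymbol\alpha_S^T\mathbf x},\qquad(\dot c,\dot{\boldsymbol\alpha})\ne0 .$$

Thus $G\ne0$, while its term for $S=\emptyset$ is zero. If $G=\Phi H$, the Newton polytopes force $H\in\mathbb C[\mathbf x]$, and that term then forces $H=0$. So, by Lemma 2, $G$ is nonzero at some point of $\Sigma$.

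Say that $G>2b>0$ on a ball in $U$ around this point; the negative case is symmetric. For large $i$, the trees $T_i$ and $T$ disagree on the part of the ball where $-b\rho_i<\Phi<0$. The function $\Phi$ is Lipschitz on the ball and changes sign along an open family of parallel segments. This part therefore has volume at least a constant times $\rho_i$, contradicting $d(T,T_i)/\rho_i\to0$. ∎

### 6.2. Consistent feature selection at every node

Consider $N$ independent samples distributed as $(X,Y)$. Assume that $X$ takes values in $U$ and has a positive density $f$ there. Let $\eta(\mathbf x)=\mathbb P(Y=1\mid X=\mathbf x)$, and assume that $(2\eta-1)g_T>0$ almost everywhere on $U$. This says that $T$ is the unique Bayes classifier. Its probabilities need not be correct.

Fix $D'\ge D$. Let $\hat T_N$ be any global minimizer, over the MRCTs of depth $D'$, of

$$L_N(T')+\lambda_N\|\mathbf a'\|_0 ,$$

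where $L_N(T')$ is the fraction of samples whose label is predicted incorrectly.

**Corollary 2.** *Under these assumptions, let $T$ be generic, $\lambda_N\to0$ and $\lambda_N\sqrt{N/\log N}\to\infty$. Almost surely, for all large $N$, the tree $\hat T_N$ is a $\delta_N$-copy of $T$ with $\delta_N\to0$. If the labels are noiseless and $f$ is bounded away from zero, then $\delta_N=O(\log N/N)$.*

*Proof.* MRCTs of depth $D'$ have finite VC dimension by [22]. Let $L$ denote the probability of error. The Vapnik–Chervonenkis inequality (see [24]) and the Borel–Cantelli lemma give, almost surely,

$$e_N=\sup_{T'}|L_N(T')-L(T')|=O\big(\sqrt{\log N/N}\big)=o(\lambda_N).$$

Comparing $\hat T_N$ with $T$, padded to depth $D'$, yields

$$L(\hat T_N)-L(T)+\lambda_N\big(\|\hat{\mathbf a}\|_0-s\big)\le2e_N .$$

The excess risk $L(\hat T_N)-L(T)$ is nonnegative, so eventually $\|\hat{\mathbf a}\|_0\le s$. It is also at most $2e_N+s\lambda_N$, which tends to zero. It equals the integral of $|2\eta-1|f$ over the disagreement set, and this function is positive almost everywhere. Hence $d(T,\hat T_N)\to0$, and Theorem 3 applies.

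In particular $\|\hat{\mathbf a}\|_0=s$ eventually. With noiseless labels, minimality then gives $L_N(\hat T_N)\le L_N(T)=0$. The bound for consistent hypotheses in [23] gives $L(\hat T_N)=O(\log N/N)$ almost surely. The lower bound on $f$ and Theorem 3 transfer this rate to the coefficients. ∎

## 7. Concluding remarks

For generic two-class MRCTs, the $l_0$ "norm" targeted in [5] is determined by the classifier. It is the least number of nonzero coefficients in any representation, and attaining it forces the hierarchy and the features of every split. Up to an additive term equal to the number of splits, it is also the least depth of an equivalent tree with univariate splits.

The results have three main limitations. The constants in Corollary 1 and Theorem 3 come from compactness arguments. They depend on $T$, $U$, $\gamma$ and $D'$, and we obtain no explicit sample size. Corollary 2 concerns global minimizers of the training error of the predicted labels with the exact $l_0$ penalty, whereas [5] optimizes the expected misclassification cost with a concave surrogate. Finally, the lower bounds and the uniqueness results cover two classes, logistic gates and a maximal generic target tree.

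Natural next steps are explicit constants, an analogue of Corollary 2 for the concave surrogates, and the exact value of $D_1(T)$ between $s-m$ and $s$.

## References

[1] L. Breiman, J. Friedman, R. Olshen, C. Stone, *Classification and Regression Trees*, Wadsworth, 1984.

[2] D. Bertsimas, J. Dunn, Optimal classification trees, *Machine Learning* 106 (2017).

[3] R. Blanquero, E. Carrizosa, C. Molero-Río, D. Romero Morales, Optimal randomized classification trees, *Computers & Operations Research* 132 (2021).

[4] R. Blanquero, E. Carrizosa, C. Molero-Río, D. Romero Morales, Sparsity in optimal randomized classification trees, *European Journal of Operational Research* 284 (2020).

[5] E. Amaldi, A. Consolo, A. Manno, On multivariate randomized classification trees: $l_0$-based sparsity, VC dimension and decomposition methods, arXiv:2112.05239.

[6] M. Jordan, R. Jacobs, Hierarchical mixtures of experts and the EM algorithm, *Neural Computation* 6 (1994).

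[7] H. McTavish, Z. Boner, J. Donnelly, M. Seltzer, C. Rudin, Leveraging predictive equivalence in decision trees, ICML 2025, arXiv:2506.14143.

[8] H. Sussmann, Uniqueness of the weights for minimal feedforward nets with a given input-output map, *Neural Networks* 5 (1992).

[9] C. Fefferman, Reconstructing a neural net from its output, *Revista Matemática Iberoamericana* 10 (1994).

[10] V. Vlačić, H. Bölcskei, Affine symmetries and neural network identifiability, arXiv:2006.11727.

[11] P. Grohs, M. Trödler, Full rank and stable sampling of tanh networks, arXiv:2611.25867.

[12] W. Jiang, M. Tanner, On the identifiability of mixtures-of-experts, *Neural Networks* 12 (1999).

[13] H. Nguyen, X. Han, C. Harris, S. Saria, N. Ho, On expert estimation in hierarchical mixture of experts: beyond softmax gating functions, arXiv:2410.02935.

[14] M. Li, P. Zhang, X. Bing, Nonparametric maximum likelihood estimation for mixtures of logistic regressions, arXiv:2611.14445.

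[15] A. Chattopadhyay, N. Mande, A short list of equalities induces large sign rank, FOCS 2018.

[16] J. Ax, On Schanuel's conjectures, *Annals of Mathematics* 93 (1971).

[17] J. F. Ritt, A factorization theory for functions $\sum a_ie^{\alpha_ix}$, *Transactions of the American Mathematical Society* 29 (1927).

[18] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS, 1965.

[19] M. Forbes, A. Shpilka, I. Tzameret, A. Wigderson, Proof complexity lower bounds from algebraic circuit complexity, *Theory of Computing* 17 (2021).

[20] F. Gonçalves, K. Łatuszyński, G. Roberts, Barker's algorithm for Bayesian inference with intractable likelihoods, *Brazilian Journal of Probability and Statistics* 31 (2017).

[21] A. Pinkus, *Ridge Functions*, Cambridge University Press, 2015.

[22] M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *Journal of Computer and System Sciences* 54 (1997).

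[23] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *Journal of the ACM* 36 (1989).

[24] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
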